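\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ol}{\overline}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{algorithm}{Algorithm}

\title{Learning Causal Effects with Bow-free Acyclic Path Diagrams when the True Linear Gaussian Model Has Bows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure learning with bow-free acyclic path diagrams (BAPs) exploits constraints beyond conditional independence, but its causal interpretation assumes that no direct effect is confounded. We show that much of this interpretation survives when the assumption is false. Let the data come from any linear Gaussian DAG model with hidden variables and generic parameters, and let $H$ be any BAP whose model contains the observed covariance matrix. Enlarge the skeleton of $H$ by an explicit set of pairs that can be read off $H$. This set is empty if, for example, $H$ is a maximal ancestral graph or no five of its nodes span nine or more edges. Consider all BAPs on the resulting skeleton whose models contain the covariance matrix. We prove that a total effect that is nonzero in all of them is truly nonzero, and that a value on which they all agree is the true effect. Numerical lower bounds on effects can fail, and we give a checkable condition under which they hold. For a fixed number of variables, these guarantees carry over asymptotically to any penalized likelihood search whose result scores at least as well as the saturated model.
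\end{abstract}

\section{Introduction}
We study what can be learned about causal effects from Gaussian observational data when the graph is unknown and some variables are hidden. Methods such as FCI \citep{SGS00} allow any hidden variables, but they use only conditional independencies. \citet{NMEB17} proposed to search over bow-free acyclic path diagrams (BAPs), in which two variables may be joined by a direct effect or by a confounder, but not by both. They optimize a penalized likelihood greedily, collect BAPs with the same skeleton and nearly the same score, and report the smallest absolute total effect over this collection. The likelihood responds to all equality constraints of a BAP, so the method can identify effects that FCI cannot.

The price appears to be the assumption that the true graph has no bows. This is hard to defend in applications, since hiding a single variable can create a bow. \citet{NMEB17} make their case for BAPs conditional on limited misspecification, and they doubt that the assumption holds for their own genomic data. We ask which conclusions of a BAP search remain true when the hidden variables are unrestricted.

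\subsection*{Example of a Model with a Bow}
In Figure~\ref{fig:example}(a) the variables $h_1$ and $h_2$ are hidden, so there is a bow between $z$ and $s$. For generic parameters, the sparsest BAPs that reproduce the observed covariance matrix are the graph in (b) and its variant with $z\leftrightarrow s$ (see Section~\ref{sec:examples}). They disagree about the confounded effect of $z$ on $s$. They agree about the effect of $s$ on $t$, and their common value is correct. The only conditional independence is that of $z$ and $m$ given $s$. The same is true in (c), where $s$ has no effect on $t$, so this effect cannot be discovered from conditional independencies.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  o/.style={circle,draw,fill=blue!15,minimum size=7mm,inner sep=0pt},
  h/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node[o] (z) at (0,1.5) {$z$}; \node[o] (s) at (1.5,1.5) {$s$};
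\node[o] (m) at (0,0) {$m$}; \node[o] (t) at (1.5,0) {$t$};
\node[h] (h1) at (0.75,2.5) {$h_1$}; \node[h] (h2) at (2.6,0.75) {$h_2$};
\path[->] (z) edge (s) (s) edge (m) (m) edge (t)
  (h1) edge (z) (h1) edge (s) (h2) edge (s) (h2) edge (t);
\node at (0.75,-0.8) {(a)};
\begin{scope}[xshift=4.6cm]
\node[o] (z) at (0,1.5) {$z$}; \node[o] (s) at (1.5,1.5) {$s$};
\node[o] (m) at (0,0) {$m$}; \node[o] (t) at (1.5,0) {$t$};
\path[->] (z) edge (s) (s) edge (m) (m) edge (t);
\path[<->,dashed] (s) edge (t);
\node at (0.75,-0.8) {(b)};
\end{scope}
\begin{scope}[xshift=8.4cm]
\node[o] (z) at (0,1.5) {$z$}; \node[o] (s) at (1.5,1.5) {$s$};
\node[o] (m) at (0,0) {$m$}; \node[o] (t) at (1.5,0) {$t$};
\path[->] (z) edge (s) (s) edge (m);
\path[<->,dashed] (s) edge (t) (z) edge (t) (m) edge (t);
\node at (0.75,-0.8) {(c)};
\end{scope}
\end{tikzpicture}
\caption{(a) A DAG with hidden variables, (b) its bow-free projection, and (c) a graph with the same conditional independencies.}
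\label{fig:example}
\end{figure}

\subsection*{Challenges}
When the truth is a BAP, a dimension count shows that every sparsest fit imposes the same equations as the true graph. With bows this argument is unavailable. The true model can be a lower-dimensional subset of every BAP model that contains it, and its additional constraints might allow a sparse BAP with a wrong causal order to fit exactly. All such competitors have to be controlled at once. A second difficulty is that even a BAP with the right causal order has biased edge weights, so one has to determine which of its total effects are correct.

\subsection*{Contributions}
All results concern linear Gaussian DAG models with generic parameters. There is no restriction on the number of hidden variables or on their parents and children.

Such a model has a bow-free projection, which is a BAP that fits it and has the true ancestral relations (Theorem~\ref{thm:projection}). Our main structural result is that every fitting BAP contains the skeleton of this projection, except possibly for certain pairs that can be recognized in the fitting BAP itself (Theorem~\ref{thm:skeleton}). There are no such pairs in a maximal ancestral graph, or in a BAP in which no five nodes span nine or more edges.

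After adding these pairs to the skeleton, we consider all fitting BAPs on it. Causes that they all report are true causes, and values on which they all agree are true total effects (Theorem~\ref{thm:sound}). For a fixed number of variables this gives an asymptotic guarantee that does not require the search to reach a global optimum (Theorem~\ref{thm:sample}). The numerical lower bounds are less robust. We give a condition under which they are valid, and an example in which they fail on a set of parameters of positive measure.

\subsection*{Related Work}
The closest result is due to \citet{WD23}. For non-Gaussian errors, they show that their moment-based algorithm returns a bow-free projection of a true graph with bows, and that it remains sound for ancestral relations. We take from them the idea of a projection that absorbs bows recursively. Their analysis uses higher moments, which carry no additional information for Gaussian data. The maximal arid projection of \citet{SER18} has a similar form. \citet{Eva21} proved that, with unrestricted structural equations, its adjacent pairs are those that can be made dependent while all other variables stay independent. Lemma~\ref{lem:linked} below is a linear result of this type. \citet{MSC06} showed that a particular pattern found by scoring DAGs keeps its causal meaning in the presence of hidden variables.

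Consistency results for Gaussian score-based methods typically place the truth in the class being searched. \citet{BNMS21} treat arid graphs, and \citet{Ng26} treat latent variable models under structural assumptions. \citet{APOL26} recover the algebraic equivalence class when the true mixed graph is bow-free or has a generically finite-to-one parametrization. They search over graphs with bows, as do \citet{ZNZ26}. We keep the search within BAPs and let the truth lie outside. Bounding effects over a set of graphs goes back to \citet{MKB09}, and \citet{MS17} extended it to the output of FCI. Our description of a BAP model by rational equations is standard \citep{BP02,FDD12,OM17}. \citet{Omm24} uses it to test model inclusion for a given pair of graphs.

\subsection*{Outline of this Paper}
Section~\ref{sec:model} introduces the models and states the results on the projection. Section~\ref{sec:effects} derives the consequences for causal effects, and Section~\ref{sec:examples} works through two examples. The proofs are in the Appendix.

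\section{Model and Estimation}\label{sec:model}
\subsection{Graph Terminology}
An \emph{acyclic path diagram} has directed and bidirected edges and no directed cycle. A \emph{bow} is a pair of nodes joined by edges of both kinds, and a \emph{BAP} is an acyclic path diagram without bows. We write $\pa_H$ and $\an_H$ for parents and ancestors in $H$, and count each node among its own ancestors. The \emph{skeleton} $\sk(H)$ is the set of adjacent pairs. Colliders, treks, d-separation and m-separation have their usual meaning \citep[see][Section 2.1]{NMEB17}. A \emph{near-clique} is a set of five nodes in which at least nine of the ten pairs are adjacent.

\begin{mydef}\label{def:doubtful}
A non-adjacent pair $\{i,j\}$ in a BAP $H$ is \emph{doubtful} if no set of other nodes m-separates $i$ and $j$ in $H$, and $\an_H(\{i,j\})$ contains a near-clique of $H$. The \emph{augmented skeleton} $\sk^+(H)$ consists of $\sk(H)$ and the doubtful pairs.
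\end{mydef}

We have $\sk^+(H)=\sk(H)$ if $H$ is a maximal ancestral graph or has no near-clique. The latter holds whenever each node receives at most two arrowheads, as in the graphs simulated by \citet{NMEB17}. Indeed, a near-clique with $k$ bidirected edges has at least $9+k$ arrowheads, so $k\le1$. Its first two nodes in a topological order then limit the total to $7$ if $k=0$ and to $9$ if $k=1$.

\subsection{The Model}
The true graph is a DAG $D$ on a finite set $V\cup U$. The $d$ nodes in $V$ are observed and those in $U$ are hidden. The variables satisfy
\[
Y=\Lambda Y+\eta ,
\]
where $\Lambda_{vu}=0$ unless $u\to v$ is in $D$, and the $\eta_v$ are independent centered Gaussians with positive variances. The parameter $\theta$ collects the edge weights and the variances. We observe $X=Y_V$, with covariance matrix $\Sigma(\theta)$, and $\cS_D$ is the set of these matrices. For $s,t\in V$, the true total effect of $s$ on $t$ is $T_{ts}=((I-\Lambda)^{-1})_{ts}$. A statement holds for \emph{generic} $\theta$ if it holds outside the zero set of a nonzero polynomial that depends only on $D$.

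The model $\cS_H$ of a BAP $H$ on $V$ consists of the matrices
\[
\phi(B,\Omega)=(I-B)^{-1}\Omega(I-B)^{-T},
\]
where $B$ is supported on the directed edges of $H$, and $\Omega$ is positive definite and supported on the diagonal and the bidirected edges. We say that $H$ \emph{fits} $D$ if $\Sigma(\theta)\in\cS_H$ for generic $\theta$. This property is determined by a single generic covariance matrix.

\begin{lemma}\label{lem:generic}
For generic $\theta$ and every BAP $H$ on $V$, the following are equivalent: $H$ fits $D$; $\Sigma(\theta)\in\cS_H$; $\Sigma(\theta)$ lies in the Euclidean closure of $\cS_H$. In this case $H$ has unique parameters $(B^H,\Omega^H)$ that give $\Sigma(\theta)$.
\end{lemma}

For a fitting BAP $H$, we write $E^H=(I-B^H)^{-1}$ for the matrix of total effects that it asserts.

The results also cover data from an arbitrary acyclic path diagram with generic $(B,\Omega)$. To see this, replace each bidirected edge by a hidden common parent. The resulting pairs $(B,\Omega)$ include an open set, and our conclusions depend only on which of finitely many rational functions of $(B,\Omega)$ vanish identically.

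\subsection{Penalized Maximum Likelihood}
Given $n$ independent observations, let $\ell_n(H)$ be the supremum of the log-likelihood over $\cS_H$, divided by $n$. We use the score of \citet{NMEB17},
\begin{equation}\label{eq:score}
\mathrm{score}(H)=\ell_n(H)-\bigl(d+|\sk(H)|\bigr)\frac{\log n}{n}.
\end{equation}

\subsection{Properties of Fitting BAPs}
A bow from $a$ to $b$ allows influences on $a$ to imitate direct influences on $b$. This can create further bows, so we use a recursive definition.

\begin{mydef}\label{def:hull}
The \emph{hull} $[v]$ of a node $v$ of $D$ is the smallest set $C\ni v$ that is \emph{closed}, in the sense that
\begin{enumerate}
\item every hidden parent of a member of $C$ belongs to $C$, and
\item if $a$ is an observed parent of a member of $C$ and $[a]\cap C\neq\emptyset$, then $[a]\subseteq C$.
\end{enumerate}
The \emph{bow-free projection} $G_D$ has node set $V$. It contains $a\to b$ if $a$ has a child in $[b]$. It contains $a\leftrightarrow b$ if $[a]\cap[b]\ne\emptyset$ and there is no directed edge between $a$ and $b$.
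\end{mydef}

Hulls are computed in topological order, by starting from $\{v\}$ and applying the two rules. This calls only on hulls of proper ancestors of $v$. In Figure~\ref{fig:example}(a), for instance, $[s]=\{s,z,h_1,h_2\}$ and $[t]=\{t,h_2\}$.

\subsubsection{Sufficient Conditions}
\begin{theorem}\label{thm:projection}
The graph $G_D$ is a BAP with the same ancestral relations on $V$ as $D$, and $\cS_D\subseteq\cS_{G_D}$.
\end{theorem}

\subsubsection{Necessary Conditions}
We call distinct observed nodes $x,w,q$ a \emph{nested triple} if $x\in[w]$ and $w\in[q]$.

\begin{theorem}\label{thm:skeleton}
If a BAP $H$ fits $D$, then $\sk(G_D)\subseteq\sk^+(H)$. If in addition $D$ has no nested triple, then $\sk(G_D)\subseteq\sk(H)$.
\end{theorem}

The first statement assumes nothing about $D$. Moreover, $H$ need not be sparse or agree with the causal order of $D$. Since $G_D$ itself fits, we obtain the following.

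\begin{corollary}\label{cor:sparsest}
Let $H$ have the fewest edges among the BAPs that fit $D$. If $H$ has no doubtful pair or $D$ has no nested triple, then $\sk(H)=\sk(G_D)$, and $G_D$ is also a sparsest fit.
\end{corollary}

\section{Causal Effect Discovery}\label{sec:effects}
\subsection{Population Results}
For a BAP $H$ that fits $D$, define
\[
\cE(H)=\{K \mid K\text{ is a BAP that fits }D\text{ and }\sk(K)=\sk^+(H)\}.
\]
By Lemma~\ref{lem:generic}, this set is determined by $H$ and a generic $\Sigma(\theta)$. If $H$ has no doubtful pair, it is the population version of the set that \citet[Section 3.3]{NMEB17} explore greedily.

\begin{theorem}\label{thm:sound}
Let $D$ be any DAG with hidden variables, let $\theta$ be generic, and let $H$ be any BAP with $\Sigma(\theta)\in\cS_H$. For distinct $s,t\in V$ the following hold.
\begin{enumerate}
\item[(a)] If $E^K_{ts}\ne0$ for all $K\in\cE(H)$, then $s$ is an ancestor of $t$ in $D$ and $T_{ts}\neq0$.
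\item[(b)] If $E^K_{ts}$ has the same value for all $K\in\cE(H)$, then this value is $T_{ts}$.
\item[(c)] Suppose that $E^K_{ts}=E^{K'}_{ts}$ whenever $K,K'\in\cE(H)$ and $K'$ arises from $K$ by changing one edge $s\to b$ into $s\leftrightarrow b$. Then $T_{ts}=E^K_{ts}$ for some $K\in\cE(H)$. In particular, $|T_{ts}|\ge\min_{K\in\cE(H)}|E^K_{ts}|$.
\end{enumerate}
\end{theorem}

The theorem has two ingredients. By Theorem~\ref{thm:skeleton}, the projection belongs to $\cE(H)$ after edges of weight zero are added. Furthermore, whenever a bow biases an effect in the projection, changing a single edge gives a second fitting BAP that disagrees about this effect.

\subsection{Large Samples}
\begin{algorithm}\label{alg:main}
Let $\epsilon_n,\tau_n>0$ be tolerances.
\begin{enumerate}
\item Find any BAP $\hat H$ whose score \eqref{eq:score} is at least that of a complete DAG.
\item Let $\hat\cE$ contain all BAPs $K$ with $\sk(K)=\sk^+(\hat H)$ and $\ell_n(K)\ge\ell_n(\hat H)-\epsilon_n$. Compute their effect matrices $\hat E^K$ by maximum likelihood.
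\item For distinct $s,t$, put $L_{ts}=\min_{K\in\hat\cE}|\hat E^K_{ts}|$.
\begin{enumerate}
\item Report that $s$ causes $t$ if $L_{ts}>\tau_n$.
\item Report one of the $\hat E^K_{ts}$ as the effect if any two of them differ by at most $\tau_n$.
\item Report $L_{ts}$ as a lower bound if $|\hat E^K_{ts}-\hat E^{K'}_{ts}|\le\tau_n$ for all $K,K'\in\hat\cE$ related as in Theorem~\ref{thm:sound}(c).
\end{enumerate}
\end{enumerate}
\end{algorithm}

Greedy search satisfies step 1 if one of its starting points is a complete DAG.

\begin{theorem}\label{thm:sample}
Fix $D$ and a generic $\theta$. Let $\epsilon_n,\tau_n\to0$ with $n\epsilon_n\to\infty$ and $\sqrt n\,\tau_n\to\infty$. With probability tending to one, $\hat H$ fits $D$, $\hat\cE=\cE(\hat H)$, and the estimates in step 2 exist. With probability tending to one, moreover, every reported cause has $T_{ts}\ne0$, every reported effect is within $\tau_n$ of $T_{ts}$, and every reported bound is at most $|T_{ts}|+\tau_n$. If $\hat H$ maximizes the score, then it is a sparsest fit with probability tending to one.
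\end{theorem}

\section{Examples}\label{sec:examples}
In both examples we orient edges with Lemma~\ref{lem:triple} of the Appendix.

\subsection{An Effect Missed by Conditional Independence}
Let $D$ be the graph in Figure~\ref{fig:example}(a). There is no near-clique on four nodes, so every sparsest fit $K$ has the skeleton of Figure~\ref{fig:example}(b). In $K$ the triple $(z,s,t)$ is a collider and $(z,s,m)$ is not, which gives $s\to m$. Since $z$ and $t$ are correlated, a trek joins them, and this forces $m\to t$. Acyclicity then gives $s\leftrightarrow t$. Both $z\to s$ and $z\leftrightarrow s$ fit by Lemma~\ref{lem:switch}, whose construction leaves the weights of $s\to m$ and $m\to t$ unchanged. The product of these weights is the true effect of $s$ on $t$, by Theorem~\ref{thm:sound}(b).

\subsection{An Invalid Lower Bound}
The hypothesis of Theorem~\ref{thm:sound}(c) cannot be omitted. Let $h$ be hidden, and let $X_{z_1},X_{z_2},Y_h$ and all errors be independent with unit variance. Put
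\[
X_s=X_{z_1}+X_{z_2}+Y_h+\eta_s,\qquad X_b=-X_s+Y_h+\eta_b,\qquad X_t=X_s+X_b+\eta_t .
\]
At this parameter $\theta_1$ we have $T_{ts}=0$. The projection has the seven edges $z_k\to s$, $z_k\to b$ ($k=1,2$), $s\to b$, $s\to t$ and $b\to t$. It has no doubtful pair, and it is a sparsest fit because there is no nested triple.

In every $K\in\cE(G_D)$, the triples $(z_1,s,z_2)$ and $(z_1,b,z_2)$ are colliders, while $(z_1,s,t)$ and $(z_1,b,t)$ are not. Hence $z_1,z_2$ have no parents, and $t$ has the parents $s,b$ with their true weights. So $E^K_{ts}=\Lambda_{ts}+\Lambda_{tb}B^K_{bs}$ for generic $\theta$. If $K$ lacks $s\to b$, this expression equals $1$ at $\theta_1$. Otherwise, the recursion in Appendix~\ref{app:residuals} gives $B^K_{bs}=\cov(g,X_b)/\cov(g,X_s)$, where $g$ is the residual of $X_s$ on those $z_k$ that are parents of $s$ or $b$. If $r\le2$ of the $z_k$ are parents of neither, the expression equals $1/(2+r)$ at $\theta_1$.

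For generic $\theta$ near $\theta_1$, all members of $\cE(G_D)$ therefore assert an effect above $1/5$. The true effect is close to zero and can have either sign.

\section{Conclusions}
For generic linear Gaussian DAG models, a search over BAPs can support causal conclusions without the assumption that the truth is bow-free. Once doubtful pairs are added to the skeleton, the causes and effect values shared by all fitting BAPs are correct under arbitrary hidden variables. Lower bounds that summarize several different values need the additional check in Theorem~\ref{thm:sound}(c).

We have not settled whether adding doubtful pairs is ever necessary. We know of no fitting BAP that omits an adjacency of $G_D$, but Appendix~\ref{app:limit} shows that our method of proof cannot exclude one. Our guarantees are pointwise in $\theta$ and concern the whole set $\cE(H)$. We do not claim that this set can be enumerated efficiently, or that a greedy traversal reaches all of it.

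\appendix
\section{Appendix}
We use two known facts. First, m-separation in a path diagram implies a vanishing partial correlation, and without m-separation the partial correlation is generically nonzero \citep{Spi98}. Second, suppose that the latent projection of $D$ has a path between $i$ and $j$ on which every interior node is a collider and an ancestor of $i$ or $j$. Then no set of other observed nodes d-separates $i$ and $j$ in $D$ \citep{VP91}. Such a path is called \emph{inducing}.

\subsection{Residuals}\label{app:residuals}
Let $H$ be a BAP and let $X$ have a positive definite covariance matrix $\Sigma$. We define residuals in topological order. If the matrix $(\cov(e_p,X_q))_{p,q\in\pa_H(v)}$ is invertible, then there is a unique variable
\[
e_v=X_v-\sum_{q\in\pa_H(v)}B^H_{vq}X_q
\]
that is uncorrelated with $e_p$ for all $p\in\pa_H(v)$. We call $\Sigma$ \emph{regular} for $H$ if this recursion never fails, and then put $\Omega^H=\cov(e)$. Clearing denominators gives a polynomial $r_H$ such that regularity means $r_H(\Sigma)\neq0$, and the entries of $B^H$ and $\Omega^H$ are polynomials divided by powers of $r_H$. The identity matrix is regular.

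Suppose that a regular $\Sigma$ equals $\phi(B,\Omega)$ for parameters of $H$. By bow-freeness the errors satisfy the equations of the recursion, so $(B,\Omega)=(B^H,\Omega^H)$. For regular $\Sigma$ we therefore have
\begin{equation}\label{eq:constraints}
\Sigma\in\cS_H\quad\Longleftrightarrow\quad\Omega^H_{ij}(\Sigma)=0\text{ for all non-adjacent }i\ne j.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Since $I\in\cS_D$, the matrix $\Sigma(\theta)$ is generically regular for each of the finitely many BAPs on $V$. Each rational function $\Omega^H_{ij}(\Sigma(\theta))$ is identically zero or generically nonzero. The claims follow from \eqref{eq:constraints}, which also shows that $\cS_H$ is relatively closed in the open set of regular matrices.
\end{proof}

Let $\cV_D$ be the Zariski closure of $\cS_D$. If $H$ fits $D$, the numerators in \eqref{eq:constraints} vanish on $\cV_D$. Consequently,
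\begin{equation}\label{eq:closure}
\text{if $H$ fits $D$, every $\Sigma\in\cV_D$ that is regular for $H$ lies in $\cS_H$.}
\end{equation}

\subsection{Sufficient Conditions}
For a set $A$ of nodes, let $\ol A$ be obtained from $A$ by repeatedly adding hidden parents. For observed $b$, put $O_b=([b]\cap V)\setminus\{b\}$. Hulls have the following properties.
\begin{enumerate}
\item[(H1)] If $u\in[v]$, then $[u]\subseteq[v]$.
\item[(H2)] Every member of $[v]$ other than $v$ has a child in $[v]$. In particular, $[v]\subseteq\an_D(v)$.
\item[(H3)] For observed $b$, the hull $[b]$ is the union of the sets $\ol{\{v\}}$ over its observed members. Any two observed members are joined by a chain of observed members in which consecutive sets $\ol{\{v\}}$ intersect.
\end{enumerate}
Property (H1) holds because $[v]$ is closed. The other two follow by induction, since $[v]$ is built from $\ol{\{v\}}$ by repeatedly adding a hull that meets the current set.

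\begin{proof}[Proof of Theorem~\ref{thm:projection}]
If $a\to b$ is in $G_D$, then $a$ is a proper ancestor of $b$ in $D$, by (H2). Conversely, a directed path from $a$ to $b$ with hidden interior gives $a\to b$. So $G_D$ is acyclic and has the stated ancestral relations. It is bow-free by definition.

Let $W_b$ be the span of the $X_p$ with $p\in\pa_{G_D}(b)$, and let $N_b$ be the span of the $\eta_v$ with $v\in[b]$. We construct, in topological order, variables with
\begin{equation}\label{eq:residuals}
e_b\in(X_b+W_b)\cap N_b,\qquad \cov(e_b,e_a)=0\quad\text{for all }a\in O_b .
\end{equation}
All parents of members of $[b]$ that lie outside $[b]$ are observed. Substituting the structural equations of the members of $[b]$ therefore gives a variable $f_b\in(X_b+W_b)\cap N_b$. For $a\in O_b$, properties (H1) and (H2) give $X_a\in W_b$, $W_a\subseteq W_b$ and $N_a\subseteq N_b$, so that $e_a\in W_b\cap N_b$. The least squares residual $e_b$ of $f_b$ on $(e_a)_{a\in O_b}$ then satisfies \eqref{eq:residuals}.

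If $[a]\cap[b]=\emptyset$, then $e_a$ and $e_b$ are independent. If the hulls meet and $a\to b$, then $a\in O_b$ by the second rule of Definition~\ref{def:hull}, so $\cov(e_a,e_b)=0$. Thus $e=(I-B)X$ with $B$ supported on the directed edges, and $\cov(e)$ is supported on the diagonal and the bidirected edges. It is positive definite because $\Sigma(\theta)$ is.
\end{proof}

\subsection{Necessary Conditions}
We first identify sets of nodes that can be contracted to a single node without leaving $\cV_D$. Adjacencies created in this way are present in every fitting BAP. Overlapping sets cannot be contracted at the same time, and the second step shows that overlaps can be resolved unless there is a near-clique.

\subsubsection{Contracting Blocks}
Two disjoint sets \emph{touch} if a hidden member of one has a child in the other. \emph{Blocks} are sets with an observed \emph{root}, generated by three rules.
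\begin{enumerate}
\item[(B0)] For observed $b$, the set $\{b\}$ is a block with root $b$.
\item[(B1)] If $P$ is a block and $y\notin P$ is hidden with a child in $P$, then $P\cup\{y\}$ is a block with the same root.
\item[(B2)] If $P,R$ are disjoint blocks that touch, and the root of $R$ has a child in $P$, then $P\cup R$ is a block with the root of $P$.
\end{enumerate}
For each block we fix a construction $\{b\}=P_0\subset\dots\subset P_m=P$. We call the $P_l$ its \emph{stages}, and the blocks $R$ added to them by (B2) its \emph{pieces}. We need three facts.
\begin{enumerate}
\item[(F1)] If $P$ is a block with root $b$, then so is $\ol P$, and $\ol P\subseteq[b]$.
\item[(F2)] Every member of a block $P$ other than its root has a child in $P$. Hence $\ol P=\ol{P\cap V}$.
\item[(F3)] Disjoint blocks $P,Q$ with $\ol P\cap\ol Q\neq\emptyset$ can be enlarged by (B1) to disjoint blocks that touch.
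\end{enumerate}
The first two follow by induction. For (F1), note that the hidden node at which two blocks touch belongs to the hulls of both roots. For (F3), apply (B1) to either block for as long as they stay disjoint. If the resulting blocks did not touch, each would contain all its hidden parents, and $\ol P,\ol Q$ would be disjoint.

\begin{mydef}
Distinct observed nodes $i,j$ are \emph{linked} if one has a child in a block rooted at the other, or if there are disjoint blocks $P,Q$ with roots $i,j$ and $\ol P\cap\ol Q\ne\emptyset$.
\end{mydef}

For an acyclic path diagram $F$ on $V$ and some hidden nodes, let $\cV_F$ be the Zariski closure of the $V\times V$ submatrices of $\phi(\Lambda,\Omega)$, with parameters supported on $F$. Allowing indefinite symmetric $\Omega$ does not change this closure, so we may compute with covariances formally. We define two \emph{moves} at an edge $a\to b$. Loops and duplicate edges are discarded.
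\begin{enumerate}
\item[(M1)] If $a$ is hidden, replace each $p\to a$ by $p\to b$, replace each $c\leftrightarrow a$ and each $a\to c$ by $c\leftrightarrow b$, and delete $a$.
\item[(M2)] If $a$ is observed and $a\leftrightarrow b$ is also present, replace each $p\to a$ by $p\to b$ and each $c\leftrightarrow a$ by $c\leftrightarrow b$. Keep the directed edges out of $a$.
\end{enumerate}

\begin{lemma}\label{lem:move}
If a move turns $F$ into $F'$, then $F'$ is acyclic and $\cV_{F'}\subseteq\cV_F$.
\end{lemma}

\begin{proof}
A topological order of $F$ remains valid for $F'$. Take parameters $(\Lambda',\Omega')$ of $F'$, with errors $\varepsilon'$, and let $\kappa\ne0$. We define parameters of $F$, with errors $\varepsilon$, by copying those of $F'$ with the following changes. Edges that remain unassigned get weight zero. Put $\Lambda_{ba}=1/\kappa$, and
\begin{align*}
\Lambda_{ap}&=\kappa\Lambda'_{bp},&\Lambda_{bp}&=0&&\text{for each $p\to a$ in $F$},\\
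\Omega_{ac}&=\kappa\Omega'_{bc},&\Omega_{bc}&=0&&\text{for each $c\leftrightarrow a$ in $F$ with $c\ne b$}.
\end{align*}
Substituting the equation of $a$ into that of $b$ gives
\[
Y_b=\sum_{p\neq a}\Lambda'_{bp}Y_p+\zeta,\qquad\zeta=\varepsilon_b+\varepsilon_a/\kappa .
\]

For (M2), choose $\Omega_{ab}$ and $\Omega_{bb}$ so that $(\varepsilon_a,\zeta)$ has the covariance matrix of $(\varepsilon'_a,\Lambda'_{ba}\varepsilon'_a+\varepsilon'_b)$. For $c\notin\{a,b\}$ we have $\cov(\zeta,\varepsilon_c)=\Omega'_{bc}$ and $\cov(\varepsilon_a,\varepsilon_c)=O(\kappa)$. The weights into $a$ are $O(\kappa)$. As $\kappa\to0$, the system tends to that of $F'$, with $Y_a=\varepsilon_a'$ substituted into the equation of $b$.

For (M1), put $\Omega_{aa}=1$ and $\Omega_{ab}=0$, and choose $\Omega_{bb}$ so that $\zeta$ has variance $\Omega'_{bb}$. For each child $c\ne b$ of $a$ with no edge $c\leftrightarrow a$, put $\Lambda_{ca}=\kappa\Omega'_{bc}$ and $\Omega_{bc}=0$. After $Y_a$ is eliminated, such a child has the error $\varepsilon_c+\kappa\Omega'_{bc}\varepsilon_a$, whose covariance with $\zeta$ is $\Omega'_{bc}$. All coefficients and error covariances now agree with those of $F'$ up to $O(\kappa)$.

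In both cases the observed covariance matrix converges to that given by $(\Lambda',\Omega')$, which therefore lies in $\cV_F$.
\end{proof}

\begin{lemma}\label{lem:linked}
If $i$ and $j$ are linked, then $\cV_D$ contains every matrix $\Sigma_\rho$ that differs from the identity only in $\Sigma_{ij}=\Sigma_{ji}=\rho$. Moreover, $i$ and $j$ are adjacent in every BAP that fits $D$.
\end{lemma}

\begin{proof}
We build a family of disjoint blocks, starting from the observed singletons. With each use of (B1) or (B2) we apply (M1) or (M2), respectively. Let $r(v)$ be the root of the current block containing $v$, and let $r(v)=v$ if there is none. We maintain the following property for each edge $u\to v$ of $D$. If $u$ is observed or lies in no block, the current graph contains $u\to r(v)$. If $u$ is a hidden member of a block and $r(u)\ne r(v)$, it contains $r(u)\leftrightarrow r(v)$. This property supplies the directed edge needed for (M1) and the bow needed for (M2), and both moves preserve it.

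By (F3), a linked pair thus becomes adjacent after a sequence of moves. Giving weight zero to all other edges shows that $\Sigma_\rho\in\cV_D$, by Lemma~\ref{lem:move}. Now let $H$ fit $D$. For small $\rho\ne0$ the matrix $\Sigma_\rho$ is regular for $H$. If $i$ and $j$ were not adjacent in $H$, then $e=X$ would solve the recursion and $\Omega^H_{ij}=\rho$. This contradicts \eqref{eq:constraints} and \eqref{eq:closure}.
\end{proof}

\begin{lemma}\label{lem:triple}
Let $K$ fit $D$, and let $i,j$ be non-adjacent nodes of $K$ with a common neighbor $k$. Suppose that $D$, or a graph obtained from it by moves, has a path from $i$ to $j$ whose only observed interior node is $k$ and which has no hidden collider. Then $k$ is a collider on this path if and only if $(i,k,j)$ is a collider in $K$.
\end{lemma}

\begin{proof}
Give small nonzero weights to the path and weight zero to all other edges, and take unit error variances. The resulting matrix lies in $\cS_K$ by \eqref{eq:closure}. The other observed variables are independent of each other and of $(X_i,X_k,X_j)$, so the recursion reduces to the subgraph of $K$ on $\{i,k,j\}$. Thus $X_i$ and $X_j$ are independent if the triple is a collider in $K$, and independent given $X_k$ otherwise. On the path, only the first statement holds if $k$ is a collider, and only the second holds if it is not.
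\end{proof}

\subsubsection{Resolving Overlaps}
Let $Z=\ol Z$. A block $R$ \emph{obstructs} $Z$ if $R\not\subseteq Z$, and either $\ol R\cap Z\ne\emptyset$ or the root of $R$ has a child in $Z$. We repeatedly use that a hidden node outside $Z$ has no child in $Z$. We also use that if $P$ and $R$ touch along $y\to z$, then $y\in\ol P\cap\ol R$.

\begin{lemma}\label{lem:trim}
Let $Z=\ol Z$, and let $P$ be a block with root $b\notin Z$, none of whose pieces obstructs $Z$. Then $P\setminus Z$ is a block with root $b$. If $P$ meets $Z$, then so does $\ol{P\setminus Z}$.
\end{lemma}

\begin{proof}
We show by induction that each $P_l\setminus Z$ is a block. Steps that add only nodes of $Z$ are skipped. If (B1) adds $y\notin Z$, the child of $y$ in $P_{l-1}$ is outside $Z$, so the step remains valid. If (B2) adds $R\not\subseteq Z$, then $\ol R$ misses $Z$ and the root of $R$ has no child in $Z$. The touching edge starts at a hidden node of $\ol R$, so both of its ends lie outside $Z$. This step also remains valid.

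For the last claim, let $P_l$ be the first stage that meets $Z$. If it adds a hidden node, this node lies in $\ol{P_{l-1}}\cap Z$. Otherwise it adds a piece $R\subseteq Z$, and the touching edge starts in $\ol{P_{l-1}}\cap\ol R\subseteq\ol{P_{l-1}}\cap Z$. In both cases $P_{l-1}\subseteq P\setminus Z$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $Z=\ol Z$, and let $Q$ be a block with root $q\notin Z$ such that $\ol Q$ meets $Z$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a block $Q'\subseteq Q\setminus Z$ with root $q$ such that $\ol{Q'}$ meets $Z$.
\item[(ii)] There is a stage $Q_l=Q_{l-1}\cup S$ such that $\ol{Q_{l-1}}$ misses $Z$, the piece $S$ meets $Z$ but is not contained in it, and some piece $R$ of $S$ obstructs $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the first $l$ for which $\ol{Q_l}$ meets $Z$. If $Q_l$ misses $Z$, then (i) holds. Otherwise $l\ge1$, and step $l$ adds a piece $S$, because (B1) would give $\ol{Q_l}=\ol{Q_{l-1}}$. This piece meets $Z$. The edge along which $S$ touches $Q_{l-1}$ starts in $\ol{Q_{l-1}}$, so both of its ends are outside $Z$. Hence $S\not\subseteq Z$.

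Suppose that no piece of $S$ obstructs $Z$. If the root of $S$ were in $Z$, induction would put every stage of $S$ inside $Z$, which is impossible. So Lemma~\ref{lem:trim} applies to $S$. The block $S\setminus Z$ still touches $Q_{l-1}$, and $Q'=Q_{l-1}\cup(S\setminus Z)$ satisfies (i).
\end{proof}

\begin{lemma}\label{lem:uncross}
Suppose that some pair is adjacent in $G_D$ but not linked. Then there are five observed nodes, including a nested triple, among which at least nine pairs are linked.
\end{lemma}

\begin{proof}
Assume that there are no such five nodes, and fix a topological order of $D$. We prove two statements for each observed $b$, by induction along this order.
\begin{enumerate}
\item[(I)] If an observed node $a$ precedes $b$, and $P$ is a block with root $b$ such that $\ol P$ meets $[a]$, then $a$ and $b$ are linked.
\item[(II)] The hull $[b]$ is a block with root $b$.
\end{enumerate}
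Together they show that $b$ is linked to each earlier neighbor in $G_D$, which proves the lemma. In the induction step we may therefore use that nodes before $b$ are linked whenever they are adjacent in $G_D$. The members of a nested triple are pairwise adjacent in $G_D$, by (H1) and (H2).

\medskip\noindent\emph{Proof of (I).} We use a second induction, on $a$. Take the first $l$ for which $\ol{P_l}$ meets $[a]$. If $P_l$ misses $[a]$, then the blocks $P_l$ and $[a]$ link $b$ and $a$. Otherwise $l\ge1$, since $b\notin[a]$, and step $l$ adds a piece $M$ with some root $u$. We have $u\notin[a]$, since otherwise $\ol M\subseteq[a]$, although $\ol M$ meets $\ol{P_{l-1}}$. Put
\[
Z=\ol{P_l}\cap[a]=\ol M\cap[a].
\]
Then $Z=\ol Z$ is a nonempty subset of $[u]$. If $a\in Z$, then $a$ has a child in $P_l$ by (F2), and we are done. Otherwise we apply Lemma~\ref{lem:step} to $Z$ and the block $[a]$. In case (i), the blocks $P_l$ and $Q'$ link $b$ and $a$.

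In case (ii), let $w$ and $x$ be the roots of $S$ and $R$. Then $x,w,a$ is a nested triple, and it does not contain $u$. Each of its members has a hull that meets $Z$ or has a child in $Z$. Since $Z\subseteq[u]$, each is adjacent to $u$ in $G_D$. The four nodes $x,w,a,u$ precede $b$, so they are pairwise linked. Since $Z$ lies in the block $\ol{P_l}$, both $x$ and $w$ are linked to $b$, by definition or by the induction on $a$. Finally, $u$ is linked to $b$ because it has a child in $P_{l-1}$. This gives nine linked pairs in $\{x,w,a,u,b\}$, contrary to our assumption.

\medskip\noindent\emph{Proof of (II).} Let $P$ be an inclusion-maximal block with root $b$. Then $P=\ol P\subseteq[b]$. Let $J$ be the set of observed nodes $q\notin P$ that have a child in $P$ and satisfy $[q]\cap P\ne\emptyset$. We claim that
\begin{equation}\label{eq:contained}
[a]\subseteq P\quad\text{for each observed $a\in P$ with no ancestor in $J$.}
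\end{equation}
We use induction on $a$ and check that $P\cap\an_D(a)$ is closed. It contains its hidden parents. If $a'$ is an observed parent of a member and $[a']$ meets the set, then $a'\in P$, since $a'\notin J$. Thus $[a']\subseteq P\cap\an_D(a)$ by induction. This proves \eqref{eq:contained}. If $J$ is empty, then $P=[b]$ and we are done.

Otherwise let $q$ be the first node of $J$. It precedes $b$, so we can apply Lemma~\ref{lem:step} to the set $P$ and the block $Q=[q]$. In case (i), (F3) and (B2) give a block with root $b$ that contains $P\cup\{q\}$, contradicting maximality.

In case (ii), let $w$ and $x$ again be the roots of $S$ and $R$. Neither $S$ nor $R$ is contained in $P$, so \eqref{eq:contained} gives $w,x\notin P$. The nested triple $x,w,q$ is pairwise linked. Each of its members is linked to $b$, by (I) or because it has a child in $P$. Suppose that $P$ has a piece $M$, with root $u$, such that $\ol M$ meets $[w]$ or $u$ has a child in $[w]$. Since $u\in P\setminus\{b\}$, it differs from $x,w,q,b$. As $[w]\subseteq[q]$, it is adjacent to $w$ and $q$ in $G_D$, and hence linked to them. It is also linked to $b$. This gives nine linked pairs in $\{x,w,q,b,u\}$, contrary to our assumption.

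So $P$ has no such piece. By Lemma~\ref{lem:trim}, $P'=P\setminus[w]$ is a block with root $b$. It contains all pieces of $P$, and hence all observed nodes of $P$, so $\ol{P'}=P$ by (F2). The block $Q_l=Q_{l-1}\cup S$ is disjoint from $P'$, because $Q_{l-1}$ misses $P$ and $S\subseteq[w]$. It meets $\ol{P'}$, because $S$ meets $P$. A child of $q$ in $P$ lies in $P'$, since $[w]$ consists of ancestors of $q$. By (F3) and (B2), some block $P''$ with root $b$ contains $P'\cup\{q\}$. Then $\ol{P''}$ contains $P\cup\{q\}$, which again contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skeleton}]
The second statement follows from Lemmas~\ref{lem:linked} and~\ref{lem:uncross}. For the first, let $i,j$ be adjacent in $G_D$ but not in $H$. We verify both conditions of Definition~\ref{def:doubtful}.

If $[i]$ and $[j]$ meet, then (H3) gives a bidirected path from $i$ to $j$ in the latent projection of $D$, with all nodes in $[i]\cup[j]$. Otherwise we may assume that $i$ has a child in $[j]$. Then (H3) gives a path $i\to v\leftrightarrow\dots\leftrightarrow j$, possibly with $v=j$, whose nodes after $i$ lie in $[j]$. Both paths are inducing by (H2). So for generic $\theta$, no partial correlation of $X_i$ and $X_j$ vanishes. Since $H$ fits $D$, no set m-separates $i$ and $j$ in $H$.

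Next let $A=\an_H(\{i,j\})$, and let $D'$ be the graph $D$ with all nodes outside $A$ declared hidden. The set $A$ is ancestral in $H$, so the induced subgraph $H_A$ fits $D'$. Write $[v]'$ for hulls in $D'$. We show $[v]\subseteq[v]'$ for all $v$ by induction in topological order, by checking that $[v]'$ is closed in $D$. The first rule is clear. Let $a\in V$ be a parent of a member of $[v]'$ such that $[a]$ meets $[v]'$. By induction, $[a]\subseteq[a]'$. If $a\in A$, the second rule in $D'$ gives $[a]'\subseteq[v]'$. If $a\notin A$, the first rule in $D'$ and (H1) give the same inclusion.

It follows that $i$ and $j$ are adjacent in $G_{D'}$. They are not linked in $D'$, by Lemma~\ref{lem:linked}. Lemma~\ref{lem:uncross} gives five nodes of $A$ with at least nine pairs linked in $D'$, and by Lemma~\ref{lem:linked} these nodes form a near-clique of $H_A$.
\end{proof}

\subsection{Causal Effects}
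Let $e=(I-B)X$ be as in \eqref{eq:residuals}, and put $E=(I-B)^{-1}$. The construction shows that $B$ is a rational function of $\theta$, defined for all $\theta$. Generically, $E=E^{G_D}$.

\begin{lemma}\label{lem:unbiased}
If no observed ancestor $b$ of $t$ has $s\in O_b$, then $E_{ts}=T_{ts}$.
\end{lemma}

\begin{proof}
Let $c_b$ be the coefficient of $\eta_s$ in $e_b$. By \eqref{eq:residuals}, $c_b=0$ unless $s\in[b]$. Also $c_s=1$, since the parents of $s$ in $G_D$ are proper ancestors of $s$ in $D$. Comparing coefficients of $\eta_s$ in $X=Ee$ gives
\[
T_{ts}=E_{ts}+\sum_{b:\,s\in O_b}E_{tb}\,c_b ,
\]
and $E_{tb}=0$ unless $b$ is an ancestor of $t$.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $s\in O_b$, and let $G'$ arise from $G_D$ by changing $s\to b$ into $s\leftrightarrow b$. Then $G'$ fits $D$. If $b$ is an ancestor of $t$, then $E^{G'}_{ts}\neq E_{ts}$ for generic $\theta$.
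\end{lemma}

\begin{proof}
Let $g$ be the least squares residual of $e_s$ on $(e_a)_{a\in O_b\setminus\{s\}}$. Then $g\in W_b\cap N_b$. The coefficient $\mu$ of $X_s$ in $g$ equals $1$ at $\Lambda=0$, so it is generically nonzero. Replace $e_b$ by
\[
e_b'=e_b+\lambda g,\qquad\lambda=B_{bs}/\mu ,
\]
and keep all other residuals. Then $e_b'\in(X_b+W_b)\cap N_b$, and its coefficient on $X_s$ is zero. It is uncorrelated with $e_a$ if $[a]\cap[b]=\emptyset$ or $a\in O_b\setminus\{s\}$. It is also uncorrelated with $e_a$ if $b\in O_a$, because then $O_b\cup\{b\}\subseteq O_a$. These cases cover every $a\ne b$ with no edge $a\leftrightarrow b$ in $G'$. So $G'$ fits $D$. Expressing $X=Ee$ in the new residuals gives
\[
E^{G'}_{ts}=E_{ts}-\lambda E_{tb}.
\]

It remains to show that neither $E_{tb}$ nor $B_{bs}$ vanishes identically. First give small nonzero weights to one directed path from $b$ to $t$, with weight zero elsewhere and unit error variances. Then $X$ follows a DAG model that is a subgraph of $G_D$, and its covariance matrix is regular for $G_D$. By uniqueness, $E_{tb}$ is the product of the weights on the path.

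Next give weight zero to all edges with an endpoint outside $[b]$. Then $X_p=\eta_p$ for observed $p\notin[b]$, while $X_a\in N_b$ for observed $a\in[b]$. By \eqref{eq:residuals}, the residuals of nodes in $[b]$ involve no variable outside $[b]$. Hence $(e_a)_{a\in O_b}$ and $X_{O_b}$ have the same span, and $B_{bs}$ is the coefficient of $X_s$ in the regression of $X_b$ on $X_{O_b}$. By (H3), the nodes $s$ and $b$ are d-connected given $O_b\setminus\{s\}$ in the subgraph of $D$ on $[b]$. So this coefficient is nonzero for generic values of the remaining parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
By Lemma~\ref{lem:generic} and Theorem~\ref{thm:skeleton}, we can add bidirected edges to $G_D$ to obtain a BAP $K_0$ with skeleton $\sk^+(H)$. Giving these edges weight zero shows that $K_0\in\cE(H)$ and $E^{K_0}=E$.

(a) If $E_{ts}\ne0$, then $s$ is an ancestor of $t$ in $G_D$, and hence in $D$. So $T_{ts}$ is a nonzero polynomial in $\theta$.

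(c) Suppose that $s\in O_b$ for some observed ancestor $b$ of $t$. By Lemma~\ref{lem:switch}, changing $s\to b$ into $s\leftrightarrow b$ in $K_0$ gives a member of $\cE(H)$ with a different effect of $s$ on $t$. This contradicts the hypothesis. So Lemma~\ref{lem:unbiased} gives $T_{ts}=E^{K_0}_{ts}$.

Part (b) is a special case of (c).
\end{proof}

\subsection{Large Samples}
\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Write $\Sigma=\Sigma(\theta)$. Let $\hat\Sigma$ be the unrestricted maximum likelihood estimate, with average log-likelihood $\ell_n^*$. The average log-likelihood at $\Sigma'$ is $\ell_n^*-\Delta(\Sigma')$, where
\[
\Delta(\Sigma')=\tfrac12\sum_k(\lambda_k-1-\log\lambda_k)
\]
and the $\lambda_k$ are the eigenvalues of $(\Sigma')^{-1}\hat\Sigma$. Since $\hat\Sigma-\Sigma=O_P(n^{-1/2})$, we have $\Delta(\Sigma)=O_P(1/n)$. Hence $\ell_n^*-\ell_n(K)=O_P(1/n)$ if $K$ fits $D$. If $K$ does not fit, then $\cS_K$ avoids a neighborhood of $\Sigma$ by Lemma~\ref{lem:generic}. In that case $\ell_n^*-\ell_n(K)$ exceeds a positive constant with probability tending to one. There are finitely many BAPs, and the penalty per edge is $(\log n)/n$. This proves the claims about $\hat H$ and $\hat\cE$.

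The set $\{\Sigma'\mid\Delta(\Sigma')\le\Delta(\Sigma)\}$ is compact and lies within distance $O_P(n^{-1/2})$ of $\Sigma$. With probability tending to one it consists of regular matrices, among which $\cS_K$ is closed. So for each fitting $K$ the maximum likelihood estimate exists. Since $E^K$ is smooth near $\Sigma$, we have $\hat E^K-E^K=O_P(n^{-1/2})$. With probability tending to one, all entries of these differences are at most $\tau_n/2$ in absolute value. For large $n$, the three tests in step 3 then agree with the hypotheses of Theorem~\ref{thm:sound}, and the remaining claims follow.
\end{proof}

\subsection{A Limit of the Contraction Argument}\label{app:limit}
Adjacent nodes of $G_D$ need not be linked. Let $x,x',w,w',u,u'$ be observed, with $w\to u$ and $w'\to u'$. Let a hidden node $y$ have parents $x,x'$ and children $w,w'$. Add a separate hidden common parent for each of the pairs $xw$, $xu$, $x'w'$ and $x'u'$. Then $y\in[u]\cap[u']$, so $u$ and $u'$ are adjacent in $G_D$.

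Standardize the variables, and denote the correlations of the pairs $xw$, $x'w'$, $x'w$, $xw'$, $ww'$ by $m,m',p,p',r$. The total effects $k$ of $x$ on $w$ and $k'$ of $x'$ on $w'$ satisfy $kk'=pp'$. Write $X_u=\gamma X_w+\varepsilon_u$ and $c=\cov(\varepsilon_u,X_x)$, and define $\gamma',c'$ in the same way. The correlations of $u$ and $u'$ with $(x,x',w,w')$ are
\[
\rho_u=\gamma\alpha+c\beta,\qquad\rho_{u'}=\gamma'\alpha'+c'\beta',
\]
where $\alpha=(m,p,1,r)$, $\beta=(1,0,k,p')$, $\alpha'=(p',m',r,1)$ and $\beta'=(0,1,p,k')$. Put
\[
\Phi=\begin{pmatrix}
1&pp'r&-pp'm'&-p'\\
-mm'r&1&p'mm'&-m'\\
-m&-p&1&mp'+m'p-r\\
pmm'&-pp'm&0&1
\end{pmatrix}.
\]
Direct multiplication gives $\alpha\Phi=(0,0,1,0)$, $\Phi\alpha'^T=(0,0,0,1)^T$ and $\beta\Phi\beta'^T=(kk'-pp')(mp'+m'p-r)=0$. Therefore
\[
\rho_u\Phi\rho_{u'}^T=\gamma\gamma'r+\gamma c'p+\gamma'cp'=\cov(X_u,X_{u'}).
\]
So for matrices in $\cV_D$ with unit diagonal, the correlation of $u$ and $u'$ vanishes whenever all other correlations do. By Lemma~\ref{lem:linked}, the pair is not linked. To remove doubtful pairs from Theorem~\ref{thm:skeleton}, one would have to show that no BAP can exploit an identity of this kind.

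\end{document}
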